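# Linear Programs for Multiple Interventions in Quasi-Markovian Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tight bounds on interventional probabilities in quasi-Markovian causal models when the interventions fall in many confounded components. Linear programming is known to handle one such component; with $k$ components, the general formulation has degree $k$. We attach to each component a set of variables, its *context*, and show that the component can be optimized separately at each value of that set. Contexts define a directed *reliance graph*, and we lower the degree to the size of its largest strongly connected class. When this graph is acyclic, linear programs give tight bounds for any number of interventions, and their total size is additive over components. We also prove a converse: the identified set is convex for all inputs only if the graph is acyclic. This holds for arbitrary targets when the relevant components are treatment–outcome pairs, and for the full interventional kernel when each has one treatment.

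## 1 Introduction

A Structural Causal Model (SCM) produces observed (endogenous) variables by applying deterministic mechanisms to unobserved (exogenous) ones. Data fix the distribution of the former and usually leave many candidates for the latter. A probability under interventions is then confined to an interval, and we wish to find its endpoints. We work with quasi-Markovian SCMs, where each confounded component (c-component) has one exogenous variable.

Balke and Pearl (1997) solved the instrumental variable model by linear programming, and Zaffalon et al. (2020) translated quasi-Markovian SCMs into credal networks. Shridharan and Iyengar (2023) obtained a multilinear program whose degree is the number of intervened c-components. Our starting point is Theorem 1 of Arroyo et al. (2025), which builds a linear program for tight bounds when a single c-component is intervened upon. They leave multiple interventions open. Bellot (2026) has since determined when a reduced program over exogenous distributions is linear and tight. That criterion allows two exogenous variables in a component, but requires the objective to be additive across components.

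We show that linear programming also covers many objectives in which arbitrarily many unidentified factors are multiplied. We first prove that a component can be optimized separately at each value of its context (Section 3). We then lower the degree of the program, down to one when the reliance graph is acyclic (Section 4). Finally we prove that acyclicity is also necessary for convexity, in two broad settings (Section 5).

Several ideas come from earlier work. Separate optimization is called rectangularity in robust dynamic programming (Iyengar, 2005) and separate specification in credal networks (Cozman, 2000). Bruns-Smith (2021), Alvarez and Ferrando (2026), and Zhou and Sun (2026) use backward recursion to obtain causal bounds in particular sequential models. Our reliance graph adapts the soluble influence diagrams of Lauritzen and Nilsson (2001) and the relevance graphs of Koller and Milch (2003). Parmentier et al. (2020) connect solubility with linear programming.

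In an influence diagram, separate specification is part of the definition. In an SCM it can fail, because the data tie mechanisms together through the exogenous variable. Our main technical contribution is to determine from the graph where it holds (Lemmas 1 and 2).

## 2 Background

Endogenous variables $\mathbf V$ have finite supports, possibly with a single value. The graph is acyclic, and we fix a topological order. We write $\mathrm{Pa}(V)$ for the *endogenous* parents of $V$.

For a c-component $\mathbf C$, let $\mathbf E$ be the set of its *external parents*: the parents of its variables that lie outside $\mathbf C$. For $W\in\mathbf C$, let $\mathbf E(W)$ contain the external parents that have a directed path to $W$ with all other nodes in $\mathbf C$.

After canonicalization, a value $u$ of the exogenous variable of $\mathbf C$ lists one mechanism for each variable in $\mathbf C$. A *model* consists of a law $p$ on these values for each component, the components being independent. Evaluating the mechanisms at a value $\mathbf e$ of $\mathbf E$ gives the *natural run*. Its distribution is the *c-factor*
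$$q_{\mathbf C}(\mathbf c|\mathbf e)=\sum_u a_u(\mathbf c,\mathbf e)\,p(u),$$
where $a_u$ indicates that the run gives $\mathbf c$. Tian and Pearl (2002) showed that $\Pr(\mathbf v)=\prod_{\mathbf C}q_{\mathbf C}$ and that, for positive distributions,
$$q_{\mathbf C}=\prod_{V\in\mathbf C}\Pr(v\,|\,\text{predecessors of }V).\tag{1}$$

An *input* is a positive distribution on $\mathbf V$ generated by some model. By (1), a model is compatible with the input exactly when each of its laws lies in the polytope $\mathcal P_{\mathbf C}$ of laws with the right c-factor.

Let $\mathbf X$ (treatments) and $\mathbf Y$ (targets) be disjoint. Let $\mathbf D$ contain $\mathbf Y$ and its endogenous ancestors once $\mathbf X$ is deleted. Put $\mathbf D_{\mathbf C}=\mathbf D\cap\mathbf C$, and let $\mathbf W_{\mathbf C}$ consist of $\mathbf D_{\mathbf C}$ and its parents. The *intervened run* evaluates the mechanisms of $\mathbf D_{\mathbf C}$ at assigned values of the treatments and external parents. Its distribution is the *kernel* $Q_{\mathbf C}(\mathbf w)=\sum_u b_u(\mathbf w)p(u)$, where $b_u$ indicates that this run agrees with $\mathbf w$. Then
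$$\Pr(\mathbf y|\mathrm{do}(\mathbf x))=\sum_{\mathbf D\setminus\mathbf Y}\ \prod_{\mathbf C}Q_{\mathbf C}.\tag{2}$$
The two runs agree whenever the treatments naturally take their assigned values. Hence, at every configuration,
$$Q_{\mathbf C}\ge q_{\mathbf C}.\tag{3}$$

A variable of $\mathbf D_{\mathbf C}$ is *affected* if a directed path inside $\mathbf C$ leads to it from a treatment. We write $\mathbf F$ for the affected variables, and call $\mathbf C$ *active* if $\mathbf F\neq\emptyset$. The kernel of an inactive component is a marginal of its c-factor, so it is known. Active components are numbered $1,\dots,k$, and $U_j$ is the exogenous variable of component $j$.

A *query* is a sum
$$\sum_{\mathbf t}h(\mathbf t)\Pr(\mathbf y|\mathrm{do}(\mathbf x)),\qquad h\ge0,\tag{4}$$
where $\mathbf t$ ranges over the values of a set $\mathbf T\subseteq\mathbf X\cup\mathbf Y$, and the other treatments and targets are *fixed*. A single probability has $\mathbf T=\emptyset$. When $\mathbf Y\subseteq\mathbf T$, adding a constant to $h$ only shifts the query, so signed combinations such as average treatment effects are covered. The *identified set* is the set of vectors $(\Pr(\mathbf y|\mathrm{do}(\mathbf x)))_{\mathbf t}$ given by compatible models.

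## 3 Splitting a Component by Contexts

Fix an active component $\mathbf C$. Let $\mathbf S^0$ contain those external parents and treatments of $\mathbf C$ that are parents of every affected variable. Starting from $\mathbf S^*=\mathbf S^0$, repeat the following step while it applies:

> If some $W\in\mathbf C$ has $\mathbf E(W)\not\subseteq\mathbf S^*$ and $\mathbf S^*\not\subseteq\mathrm{Pa}(W)$, replace $\mathbf S^*$ by $\mathbf S^*\cap\mathrm{Pa}(W)$.

At the end, every $W\in\mathbf C$ is *early* ($\mathbf E(W)\subseteq\mathbf S^*$), or *informed* ($\mathbf S^*\subseteq\mathrm{Pa}(W)$), or both. The *context* $\mathbf S$ consists of $\mathbf S^*$ and the early variables of $\mathbf D_{\mathbf C}\setminus\mathbf F$. It is a subset of $\mathbf W_{\mathbf C}$, and it is found in time polynomial in the graph.

**Example 1.** Let $\mathbf C$ be a *pair*: a treatment $X$ and an affected child $V$. If $\mathrm{Pa}(X)\subseteq\mathrm{Pa}(V)$, the context is $\mathrm{Pa}(V)$. Otherwise $X$ has an instrument, and the context shrinks to $\mathrm{Pa}(X)\cap\mathrm{Pa}(V)$. $\square$

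**Lemma 1.** *Take any $p^{\mathbf s}\in\mathcal P_{\mathbf C}$ for each $\mathbf s\in\mathrm{val}(\mathbf S)$. There is a single $p\in\mathcal P_{\mathbf C}$ whose kernel agrees, for every $\mathbf s$, with the kernel of $p^{\mathbf s}$ on the configurations with $\mathbf S=\mathbf s$.*

*Proof.* The early variables are closed under taking parents in $\mathbf C$. They include every treatment in $\mathbf S^*\cap\mathbf C$, because no variable is its own parent. Their natural values $\alpha(\mathbf e,u)$ depend only on $u$ and on the value $\mathbf e$ of $\mathbf S^*\cap\mathbf E$. The distribution of $\alpha(\mathbf e,\cdot)$ is a marginal of the c-factor, so it is the same throughout $\mathcal P_{\mathbf C}$.

Draw $u^0$ from any law in $\mathcal P_{\mathbf C}$. For each value $\mathbf r$ of $\mathbf S^*$, with external part $\mathbf e$, put $\alpha=\alpha(\mathbf e,u^0)$, and let $\mathbf s$ extend $\mathbf r$ by the values in $\alpha$. Draw $u^{\mathbf r}$ from $p^{\mathbf s}$ conditioned on $\alpha(\mathbf e,\cdot)=\alpha$.

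Now form a hybrid list of mechanisms. An informed variable reads $\mathbf r$ from its parents and applies its mechanism in $u^{\mathbf r}$. Any other variable applies its mechanism in $u^0$. Let $p$ be the law of the hybrid.

Consider a natural run. Both $u^0$ and every $u^{\mathbf r}$ with external part $\mathbf e$ give the early variables the values $\alpha$. By induction along the order, so does the hybrid. Hence all informed variables read the same $\mathbf r$, determined by $\mathbf e$ and $\alpha$, and the whole run is that of $u^{\mathbf r}$. Given $\alpha$, this run has the conditional distribution prescribed by the c-factor. Thus $p\in\mathcal P_{\mathbf C}$.

In an intervened run, $\mathbf r$ is assigned. A variable of $\mathbf D_{\mathbf C}$ that is not informed is early and unaffected, so it takes its value in $\alpha$ under both the hybrid and $u^{\mathbf r}$. The run is therefore again that of $u^{\mathbf r}$. It can give a configuration $\mathbf w$ with $\mathbf S=\mathbf s$ only if $\alpha$ agrees with $\mathbf s$ on $\mathbf S\setminus\mathbf S^*$. Summing over such $\alpha$, the probability of $\mathbf w$ is $\sum_\alpha p^{\mathbf s}(\alpha)\,p^{\mathbf s}(\mathbf w|\alpha)$, which is the kernel of $p^{\mathbf s}$ at $\mathbf w$. $\blacksquare$

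## 4 Exploiting Contexts

Let $\mathcal H$ be the factor graph of (2) and (4). Its variable nodes are the variables of $\mathbf D\cup\mathbf X$ that are not fixed. Each component meeting $\mathbf D$ is a factor node adjacent to $\mathbf W_{\mathbf C}$, and $h$ is a factor node adjacent to $\mathbf T$.

Let $L_j$ be the set of nodes connected to component $j$ once its context $\mathbf S_j$ is deleted. We say that $j$ *relies on* another active component $i$ if $i\in L_j$. These arcs form the *reliance graph*.

**Example 2.** Chain $k$ binary instrumental variable models $I_j\to X_j\to V_j$, where $U_j$ confounds $X_j$ and $V_j$, and $V_{j-1}$ is a parent of both. The multilinear objective for $\Pr(v_k|\mathrm{do}(x_1,\dots,x_k))$ has degree $k$ and, for $k\ge2$, is not additive. By Example 1, $\mathbf S_1=\emptyset$ and $\mathbf S_j=\{V_{j-1}\}$ for $j\ge2$, so each component relies only on later ones. The next theorem gives a tight bound through $2k-1$ linear programs with at most 256 variables each. $\square$

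**Theorem 1.** *Consider any quasi-Markovian graph, input and query.*

*(a) Each tight bound is obtained by solving, for each strongly connected class $B$ of the reliance graph, at most $|\mathrm{val}(\bigcap_{j\in B}\mathbf S_j)|$ multilinear programs of degree $|B|$ over $\prod_{j\in B}\mathcal P_j$.*

*(b) If the reliance graph is acyclic, at most $\sum_j|\mathrm{val}(\mathbf S_j)|$ linear programs suffice, each over a single $\mathcal P_j$.*

*(c) If in addition $\mathbf Y\subseteq\mathbf T$, the identified set is a linear image of the polytope (5) below, which has at most $\sum_j|\mathrm{val}(\mathbf S_j)|\,|\mathrm{val}(U_j)|$ variables. Each tight bound is then the optimum of one linear program.*

*Proof.* We treat lower bounds; upper bounds are symmetric.

(a) Choose a class $B$ that relies on nothing outside itself, and put $L=\bigcup_{j\in B}L_j$. The active components in $L$ are exactly those of $B$. Let $\partial$ be the set of variables adjacent both to a factor in $L$ and to a factor outside $L$.

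We claim that $\partial\subseteq\mathbf S_j$ for all $j\in B$. Let $Z\in\partial$ be adjacent to a factor of $L_i$, with $i\in B$. Then $Z\in\mathbf S_i$, since otherwise all its neighbors would lie in $L_i$. So $Z$ is adjacent to $i$ itself. If $j\in B$ relies on $i$, then $i\in L_j$, and the same argument gives $Z\in\mathbf S_j$. Strong connectivity proves the claim.

Multiply the factors in $L$ and sum out their variables outside $\partial$, obtaining $\phi(\mathbf s)$ for $\mathbf s\in\mathrm{val}(\partial)$. The query equals $\sum_{\mathbf s}\phi(\mathbf s)\rho(\mathbf s)$, where $\phi(\mathbf s)$ is multilinear in the laws of $B$, and $\rho\geq0$ does not depend on them.

Compute $g(\mathbf s)=\min\phi(\mathbf s)$ for each $\mathbf s$. By Lemma 1, applied to each $j\in B$, one choice of laws attains all these minima at once. We may thus replace the factors in $L$ by the known factor $g\ge0$ without changing the bound.

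Reliance among the remaining components is unchanged. Indeed, a path through the removed factors can be rerouted through $g$, and a path through $g$ can be rerouted through any member of $B$. Induction proves (a), and (b) is a special case.

(c) First, $\mathbf Y\subseteq\mathbf T$ alone implies $h\in L_j$ for every $j$. Take $V\in\mathbf F_j$ and a directed path in $\mathbf D$ from $V$ to a target. It misses $\mathbf S_j^*\subseteq\mathrm{Pa}(V)$. It also misses the early unaffected variables, because it could reach one only by leaving the component and re-entering from $\mathbf S_j^*$. So it yields a path from $j$ to $h$ that avoids $\mathbf S_j$.

Number the components so that $j$ does not rely on $i$ when $i<j$. Then $L_j$ misses $\mathbf S_i$, whose variables are adjacent to $i$. As $L_j$ is connected and contains $h$, we get $L_j\subseteq L_i$.

Let $\mathcal L_1$ contain all factors, let $\mathcal L_j$ contain the factors of $L_j$ for $2\le j\le k$, and let $\mathcal L_{k+1}=\{h\}$. Let $\Sigma_j$ be the set of variables shared by $\mathcal L_j$ and the other factors, so $\Sigma_j\subseteq\mathbf S_j$ for $j\le k$. The layer $\mathcal L_j\setminus\mathcal L_{j+1}$ consists of $Q_j$ and of known factors, whose product we call $\psi_j$. Variable elimination reads
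$$m_1=1,\qquad m_{j+1}(\sigma_{j+1})=\sum\psi_j\,Q_j\,m_j(\sigma_j),$$
where $\sigma_j$ is a value of $\Sigma_j$ and the sum is over the variables of the layer outside $\Sigma_{j+1}$. The last message $m_{k+1}$ is $\Pr(\mathbf y|\mathrm{do}(\mathbf x))$.

Introduce variables $z_j(\sigma,u)\ge0$ and impose, for all $j,\sigma,\mathbf c,\mathbf e$,
$$\sum_u a_u(\mathbf c,\mathbf e)\,z_j(\sigma,u)=q_j(\mathbf c|\mathbf e)\,m_j(\sigma),\tag{5}$$
where $m_1=1$ and $m_{j+1}$ now abbreviates the linear expression $\sum\psi_j\sum_u b_u(\mathbf w_j)z_j(\sigma_j,u)$.

A compatible model gives the feasible point $z_j(\sigma,u)=m_j(\sigma)p_j(u)$. Conversely, take a feasible point. Summing (5) over $\mathbf c$ gives $\sum_uz_j(\sigma,u)=m_j(\sigma)$. Hence $z_j(\sigma,\cdot)=m_j(\sigma)p_j^\sigma$ for some $p_j^\sigma\in\mathcal P_j$, chosen arbitrarily if $m_j(\sigma)=0$. Lemma 1 merges the laws $p_j^\sigma$ into one law $p_j$. By induction on $j$, the resulting model has the same messages. $\blacksquare$

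A single intervened component gives a reliance graph with at most one node, so the setting of Arroyo et al. (2025) is included. The programs in (b) have the same form as theirs, and for binary variables their column generation scheme applies to each one. The theorem counts programs; their coefficients come from ordinary variable elimination on known factors.

Cycles cannot be dispensed with in general.

**Example 3.** For $j=1,2$, take a component $\{B_j,X_j,V_j\}$ with the single edge $X_j\to V_j$ and a uniform c-factor. Here $B_j$ has $m$ values, $X_j$ is binary and $V_j=\pm1$, so $|\mathrm{val}(U_j)|=8m$. An unconfounded $Y$ equals 1 with probability $\frac12+\frac14A_{b_1b_2}v_1v_2$, where $A$ has entries in $\{0,\pm1\}$. The two components rely on each other.

Under $\mathrm{do}(x_1,x_2)$, the means of $V_j$ given each $b_j$ range freely over $[-\frac12,\frac12]$. The upper probability of $Y=1$ is thus $\frac12+\max s^\top At/(16m^2)$, over sign vectors $s,t$. Computing this maximum is NP-hard (Alon and Naor, 2006). $\square$

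## 5 Characterizing Convexity

A representation as in Theorem 1(c) can exist only when the identified set is convex. We now show that the reliance graph detects exactly this.

**Theorem 2.** *Fix a quasi-Markovian graph and sets $\mathbf X,\mathbf Y,\mathbf T$ such that either*

- *(A) every active component is a pair, $\mathbf Y$ is arbitrary, and $\mathbf T=\mathbf Y$; or*
- *(B) every active component has exactly one treatment, $\mathbf Y=\mathbf V\setminus\mathbf X$, and $\mathbf T=\mathbf V$.*

*The following are equivalent:*

1. *The reliance graph is acyclic.*
2. *For all supports, fixed values and inputs, the identified set is a polytope.*
3. *For all supports, fixed values and inputs, the identified set is convex.*

For instance, in Example 2 with $\mathbf T=\mathbf Y=\{V_k\}$, deleting any one edge $V_{j-1}\to X_j$ makes the identified set nonconvex for some supports and input. Deleting $I_j\to X_j$ as well restores convexity.

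Theorem 1 gives $1\Rightarrow2\Rightarrow3$. From now on we assume statement 3, which yields the following property even when c-factors have zeros.

> **(M)** If two models have the same c-factors, then a third model with those c-factors gives the average of their vectors.

To see this, mix every law of both models with the uniform law, giving the latter weight $\varepsilon$. The two models now generate the same positive input, so statement 3 applies. Let $\varepsilon\to0$ along a subsequence on which the third models converge.

Throughout, equalities between events hold almost surely. We often use the fact that, for fixed $u$, a variable takes the same value in two runs that agree on its parents.

### 5.1 Treatment–Outcome Pairs

*Proof of Theorem 2 in case (A).* Take pairs $\{X_1,V_1\}$ and $\{X_2,V_2\}$ with $V_1$ before $V_2$. It suffices to show that 2 does not rely on 1. Suppose it does.

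Consider the graph on $\mathbf D$ and its exogenous parents, and add a fair bit $\theta$ as a parent of $V_1$. Every node is a target or an ancestor of one. Both 1 and $h$ lie in $L_2$, so $\mathcal H$ has a path from 1 to a target that avoids $\mathbf S_2$. Replacing factors by their exogenous variables, and prepending $\theta$, gives a path in the moral graph. Hence $\theta$ and $\mathbf Y$ are d-connected given $\mathbf S_2\cap\mathbf D$.

Every acyclic graph admits conditional probability tables on binary variables under which all d-connected sets are dependent (Meek, 1995). Fix such tables, and realize them by mechanisms, absorbing noise into the exogenous variables.

Give $X_1$ a constant natural value different from its assigned value. Let $V_1$ follow its table at the assigned value, and be constant otherwise. Every other treatment naturally takes its assigned value, and the remaining variables are constant. We obtain two models, for $\theta=0,1$, with the same c-factors. By (3), these c-factors determine all kernels at the assigned values, except possibly those of 1 and 2. So we may assume that the third model in (M) keeps the mechanisms of the other components.

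Write $X,V$ for $X_2,V_2$, and $\Pi$ for the parents of $V$ in $\mathbf D$. Now $\theta$ is dependent on $\mathbf Y$ given $\mathbf S_2$, and independent of $V$ given $\Pi$. Hence at least one of the following holds:

- (a) $\theta$ is dependent on $\mathbf Y$ given $\Pi$ and $V=v$, for some $v$;
- (b) $\theta$ is dependent on $\Pi$ given $\mathbf S_2$.

In each case we redefine component 2. The children of $V$ compute their old values as if $V=v$, with $v$ arbitrary in (b). We also add a coordinate that copies the new $V$ along a directed path to $\mathbf Y$. This path misses $V_1$, so $\mathbf Y$ reveals $V$ in the third model too. In that model, $U_2$ is independent of $(\Pi,\mathbf Y^\circ)$, where $\mathbf Y^\circ$ denotes the old coordinates of $\mathbf Y\setminus\{V\}$.

*Case (a).* Let $X$ naturally equal a fair bit $\beta$, and let its assigned value be 1. Put $V=(\Pi,*)$ if $X=\beta$, and $V=(\Pi,\theta)$ otherwise. The c-factor does not depend on $\theta$.

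In the third model, let $A$ be the event that $X$ is naturally 1, when the external parents of $V$ have their post-intervention values and the other parents of $X$ are fixed. This event has probability $\frac12$ given $(\Pi,\mathbf Y^\circ)$, and $V=(\Pi,*)$ on it. As the symbol $*$ has total probability $\frac12$, it appears exactly on $A$. Consequently $(\Pi,\mathbf Y^\circ)$ has the same distribution as in the average of the two models, both on $A$ and off $A$.

Off $A$, the variable $V$ is independent of $\mathbf Y^\circ$ given $\Pi$. Its mutual information with $\mathbf Y^\circ$ is therefore at most $I(\Pi;\mathbf Y^\circ)$. In the average, given that $*$ is absent, this information is $I(\Pi,\theta;\mathbf Y^\circ)$. That is strictly larger, a contradiction.

*Case (b).* Some $Z\in\Pi$ lies outside $\mathbf S_2$. By Example 1, $X$ has a parent $I\notin\mathrm{Pa}(V)$, and $\mathbf S_2=\mathrm{Pa}(X)\cap\mathrm{Pa}(V)$. Add a coordinate $j\in\{1,2,3\}$ to $Z$ and a coordinate called the *question* to $I$. Both are set to constants and ignored outside component 2. We keep $\Pi$ for the old coordinates.

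Let $\lambda$ be uniform on $\{0,1\}^3$, and put $\tau=\lambda_1\oplus\lambda_2\oplus\lambda_3\oplus\theta$. The treatment has values $x,x',x''$, where $x$ is the assigned one.

- On question $(b,i)\in\{0,1\}\times\{1,2,3\}$, put $X=x$ if $\tau=b$ and $\lambda_i=1$, and $X=x'$ otherwise.
- On question $a\in\{0,1\}^3$, put $X=x'$ if $\lambda=a$, and $X=x''$ otherwise.
- At $x'$ put $V=\lambda_j$, and at $x''$ put $V=0$.
- At $x$ put $V=(\Pi,\tau)$ if $\lambda\ne0$, and $V=\bot$ otherwise.

A natural run depends only on $\lambda$, or only on $(\tau,\lambda_i,\lambda_j)$. So the c-factor does not depend on $\theta$.

In the third model, fix a value $\pi$ of $\Pi$. Hold the other external parents fixed, with treatments at their assigned values, and vary only $j$ and the question. Let $\Lambda_j$ be the output of $V$ at $x'$ and $j$. Since $X$ does not see $j$, question $a$ exhibits an event of probability $\frac18$ on which $\Lambda=a$. So $\Lambda$ is uniform.

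Let $A_{b,i}$ be the event that $X=x$ on question $(b,i)$; it has probability $\frac14$. The c-factor gives $\Pr(\Lambda_i=0,\text{ not }A_{b,i})=\frac12$, so $A_{b,i}\subseteq\{\Lambda_i=1\}$. On $A_{b,i}$, the output of $V$ at $x$ is $(\pi,b)$. Thus $A_{0,i}$ and $A_{1,i}$ are disjoint, and they partition $\{\Lambda_i=1\}$.

The two events $A_b=\bigcup_iA_{b,i}$ are therefore disjoint, with total probability $\frac78$. They depend on $\pi$ only through $\mathbf S_2$.

After the intervention $\Pr(V=\bot)=\frac18$, so $V=\bot$ outside $A_0\cup A_1$. Given $V\in\{(\pi,0),(\pi,1)\}$, the probability of $(\pi,0)$ is then $\frac87\Pr(A_0)$, a function of $\mathbf S_2$. In the average, this probability is $(3+\Pr(\theta=1|\pi))/7$. This contradicts (b). $\blacksquare$

### 5.2 Arbitrary Components

Case (B) rests on a converse to Lemma 1: no unaffected variable can be added to the context.

**Lemma 2.** *Let $\mathbf C$ be active, with a single treatment $X$ and $\mathbf D_{\mathbf C}=\mathbf C\setminus\{X\}$. Let $Z\in\mathbf V\setminus(\mathbf S\cup\mathbf F)$. There are supports and laws $p^z$, for $z\in\mathrm{val}(Z)$, with a common c-factor and no* patch. *Here a patch is a law with that c-factor whose kernel agrees, for every $z$, with that of $p^z$ wherever $Z=z$.*

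The constructions use two standard facts: parity is invisible to proper subsets of bits, and three distributions need not admit simultaneously maximal couplings.

*Proof.* Variables that we do not mention have a single value. Put $\mathbf N=\mathbf C\setminus\mathbf F$. This set contains $X$, is closed under taking parents in $\mathbf C$, and contains no child of $X$. A *route* to $V\in\mathbf F$ is a directed path from $X$ to $V$ inside $\mathbf C$.

**Step 1: a missing edge.** Suppose $Z\notin\mathbf N\setminus\{X\}$ and $Z\notin\mathrm{Pa}(V)$ for some $V\in\mathbf F$. Let $X\in\{0,1,2\}$ be naturally 0. Each later node on a route to $V$ outputs 0 if its predecessor is 0. Otherwise inner nodes output 1, and $V$ outputs a bit $\theta$. The c-factor does not depend on $\theta$.

Attach $\theta=0,1$ to two values of $Z$. Use the values $1,2$ if $Z=X$, and otherwise assign $X=1$. A patch would give $V$ two different values at the same parents, which is impossible.

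**Step 2: wires.** Two cases remain. In the *outer* case, $Z\in\mathbf S^0\setminus\mathbf S^*$. In the *inner* case, $Z\in\mathbf N\setminus\{X\}$ and $\mathbf E(Z)\not\subseteq\mathbf S^*$.

Write $I\Rightarrow J$ if some $W\in\mathbf N$ has $I\in\mathbf E(W)$ and $J\notin\mathrm{Pa}(W)$. The procedure of Section 3 deletes $J$ only if $I\Rightarrow J$ for some $I$ already outside the current set. Hence there is a chain
$$I_0\Rightarrow I_1\Rightarrow\dots\Rightarrow I_r,\qquad I_0\in\mathbf E\setminus\mathbf S^0,$$
with $I_r=Z$ in the outer case, and $I_r\in\mathbf E(Z)$ in the inner case (where $r=0$ is allowed). Take a shortest such chain. Fix $V\in\mathbf F$ with $I_0\notin\mathrm{Pa}(V)$, and a route to it. From now on, inner nodes of the route copy their predecessors.

For $1\le j\le r$, take a shortest directed path from $I_{j-1}$, through $\mathbf N$, to a variable $W_j\in\mathbf N$ with $I_j\notin\mathrm{Pa}(W_j)$. Its nodes in $\mathbf N$ form *wire* $j$. If this wire has several nodes, then $I_{j-1}\notin\mathrm{Pa}(W_j)$. In the inner case, a path from $I_r$ to $Z$ through $\mathbf N$ gives wire $r+1$. Let $m$ be the number of wires. As the chain is shortest,
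$$I_l\notin\mathbf E(W)\quad\text{for $W$ on wire $j$ and }l<j-1.\tag{6}$$
In particular, wires are disjoint. Call wire 1 *special* if it consists of $X$ alone; all other wires are *ordinary*.

**Step 3: a lone special wire.** Suppose $m=1$ and wire 1 is special. We are then in the outer case, with $Z\notin\mathrm{Pa}(X)$. Let $I_0,X,Z$ take values in $\{1,2,3\}$; possibly $Z=X$. Let $X=g(I_0)$ for a random function $g$ without fixed points. Let $V$ indicate that its predecessor lies outside the range of $g$, so that $V$ is naturally 0.

Under $p^a$, the value $g(a)$ is uniform on its two options. With probability $\frac12$ both other values of $g$ equal $a$, and otherwise neither does. Each $g(i)$ is uniform on its two options, so the three laws share a c-factor.

Under a patch, the natural $X$ is again a function $g$ of $I_0$ alone, without fixed points. Let $H_a$ be the event that $V=1$ in the intervened run with $X=Z=a$ and $I_0=1$. It has probability $\frac12$. If $g(i)=a$, the natural run at $I_0=i$, with $Z=a$, gives $V$ the same parents and the value 0. So on $H_a$ the range of $g$ omits $a$. That range has at least two elements, so the three events $H_a$ are disjoint. This is impossible.

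**Step 4: two laws.** In all remaining cases, put $n=m+1$. Let $\lambda$ be uniform on the vectors of $\{0,1\}^n$ with parity $\theta$.

- For an ordinary wire $j\le r$, the variable $I_{j-1}$ has values 0, "test $i$" and "force $i$", for $1\le i\le n$. The first node outputs $0$, $i\lambda_i$ and $i$, respectively. Intermediate nodes copy, and $W_j$ maps $0$ to $0$ and $i$ to $i\lambda_i$. For a one-node wire, "force $i$" is just another name for "test $i$".
- For wire $r+1$, the variable $I_r$ has values $0$, $1$ and "test $i$". The whole wire carries $0$, $1$ and $\lambda_i$, respectively.
- For a special wire, $I_0$ has values 0 and $(a,i)$, with $a\in\{0,1\}^n$. Put $X=a$ if $I_0=(a,i)$ and $\lambda_i\ne a_i$; otherwise $X$ is the scalar 0.
- The support of $X$ includes all vectors $a$, as values distinct from scalars. The variable $V$ indicates that its predecessor equals $\lambda$.
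- In the outer case with $Z\ne X$, the variable $Z$ is a bit that these mechanisms ignore.

In every natural run $V=0$, and the run depends on at most $m$ coordinates of $\lambda$. So the c-factor does not depend on $\theta$.

Attach $\theta=\zeta$ to $Z=\zeta$. If $Z=X$, attach instead to each vector its parity, and $\theta=0$ to scalars. The *rest setting* $\zeta\in\{0,1\}$ has $I_0=\dots=I_{r-1}=0$ and, unless $I_r=X$, has $I_r=\zeta$. At rest, wire $j$ carries the constant $\rho_j$, where $\rho_j=0$ for $j\le r$ and $\rho_{r+1}=\zeta$.

Suppose that a patch exists; all events below refer to it.

**Step 5: all wires read the same bits.** Fix $i$ and $\zeta$, and consider an ordinary wire $j$. Let $R_j$ indicate that the wire is nonzero in the natural run with "test $i$" at $I_{j-1}$ and everything else at rest. For $j\le r$, let $R'_j$ indicate that $W_j\ne0$ when "force $i$" is used instead. By the c-factor, these are fair bits.

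First, $R_j=R'_j$. This is immediate for one-node wires. Otherwise $I_{j-1}\notin\mathrm{Pa}(W_j)$, so on $\{R_j=1\}$ the two runs agree on the parents of $W_j$. Thus $R_j\le R_j'$, and equality follows because both bits are fair.

Second, $R'_j=R_{j+1}$ for $j<m$. Use "force $i$" at $I_{j-1}$ together with "test $i$" at $I_j$. By (6), wire $j+1$ ignores $I_{j-1}$, so it carries its rest value exactly when $R_{j+1}=\rho_{j+1}$. On that event $W_j$ has the same parents as in the run defining $R'_j$, since $I_j\notin\mathrm{Pa}(W_j)$. The c-factor then gives $R'_j=\rho_{j+1}$. As both bits are fair, they coincide.

Finally, $R_m$ does not depend on $\zeta$. In the inner case, "test $i$" replaces $\zeta$. In the outer case, $R_m=R_r'$ and $Z\notin\mathrm{Pa}(W_r)$. Thus all the bits $R_j$ equal one bit $\Lambda_i$, the same for both values of $\zeta$.

**Step 6: the contradiction.** For a vector $a$ of parity $\zeta$, let $H_a$ be the event that $V=1$ in the intervened run with $X=a$ at the rest setting $\zeta$. This run is distributed as under $\theta=\zeta$, so $\Pr(H_a)=2^{1-n}$. We show that $\Lambda_i=a_i$ on $H_a$ for every $i$. The $2^n$ events $H_a$ are then disjoint with total probability 2, which is absurd.

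Suppose wire 1 is ordinary. Its first node is not $X$, so it keeps its natural value under intervention. Repeat the intervened run with "test $i$" at $I_0$. On $\{\Lambda_i=\rho_1\}$, the kernel gives every variable of $\mathbf C$ other than $V$ the same value as before. As $I_0\notin\mathrm{Pa}(V)$, the value of $V$ is unchanged too. On these configurations the patch follows $\theta=\zeta$. So $H_a\cap\{\Lambda_i=\rho_1\}$ has probability $2^{1-n}$ if $a_i=\rho_1$, and probability 0 otherwise. Either way, $\Lambda_i=a_i$ on $H_a$.

Suppose wire 1 is special, so $m\ge2$. Let $G$ be the event that $X$ is naturally $a$ when $I_0=(a,i)$ and everything else is at rest; it has probability $\frac12$. Add "test $i$" at $I_1$, as in Step 5. On $\{\Lambda_i=\rho_2\}$ the parents of $X$ are unchanged, and the c-factor says that $X=a$ exactly when $a_i\ne\rho_2$. Hence $G=\{\Lambda_i\ne a_i\}$. On $G$, the natural run defining $G$ gives $V$ the same parents as the run defining $H_a$, and the value 0. So $H_a$ misses $G$. $\blacksquare$

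*Proof of Theorem 2 in case (B).* Let $V_j$ be the first affected variable of component $j$; it is a child of the treatment $X_j$. Suppose $V_1$ precedes $V_2$. We show that $\mathbf W_1\subseteq\mathbf S_2$. Then 2 does not rely on 1, and acyclicity follows.

Take two laws for each of the components 1 and 2, indexed by $\theta=0,1$, with c-factors that do not depend on $\theta$. We claim that some laws with the same c-factors have kernels satisfying
$$\widetilde Q_1\widetilde Q_2=\tfrac12\left(Q_1^0Q_2^0+Q_1^1Q_2^1\right).\tag{7}$$
Give all other components the uniform law, and repeat the argument for (M). For $\varepsilon>0$ all kernels are positive by (3), so (1) recovers them from the post-intervention distribution. A non-treatment outside components 1 and 2 is uniform given its predecessors in both models, and hence in their average. The third model therefore has uniform kernels there. Cancelling them and passing to the limit gives (7).

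*First, $V_1\in\mathrm{Pa}(V_2)$.* Let $X_1,X_2,V_1,V_2$ be bits, and let all other variables have one value. Let $X_j$ be naturally 0, and put $V_j=\theta X_j$. At $x_1=x_2=1$, the right side of (7) makes $V_1=V_2$ a fair bit. Without the edge, the left side makes them independent.

*Second, all of $\mathbf W_1$ precedes $V_2$.* Otherwise some $W\in\mathbf C_1\setminus\{X_1\}$ follows $V_2$. Make $W$ a bit too, and let $U_1$ draw independent fair bits $\beta,\kappa$. Put $X_1=W=\beta$. Put $V_1=\kappa$ if $X_1=\beta$, and $V_1=\theta$ otherwise. Let $X_2$ be naturally 0, and put $V_2=X_2(V_1\oplus\theta)$. The c-factors do not depend on $\theta$.

At $(x_1,x_2)=(0,1)$ and $v_2=0$, for either $v_1$, the right side of (7) is $\frac18$ for $w=0$ and $\frac14$ for $w=1$. As $\widetilde Q_2$ does not depend on $w$, the kernel $\widetilde Q_1$ gives $W=0$ probability $\frac13$ at $v_2=0$. By (3), this probability is at least $\frac12$, a contradiction.

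*Third, $\mathbf W_1\subseteq\mathbf S_2$.* Suppose $Z\in\mathbf W_1\setminus\mathbf S_2$. It precedes $V_2$, so Lemma 2 applies to component 2. A patch of many laws can be assembled two laws at a time. Hence there are kernels $Q_2^0,Q_2^1$ with a common c-factor, and a map $\zeta:\mathrm{val}(Z)\to\{0,1\}$, such that no law with that c-factor has kernel $Q_2^{\zeta(z)}$.

Append a bit $b(\cdot)$ to each variable of $\mathbf C_1$, ignored by $\zeta$ and by these two laws. Choose $W\in\mathbf C_1\setminus\{X_1\}$ that is $Z$ or a child of $Z$. All coordinates in $\mathbf C_1$ are drawn independently and uniformly by $U_1$, with the following exceptions.

- The bit $b(X_1)$ is naturally 0.
- If $W=V_1$, then $b(V_1)=\theta\oplus\zeta(Z)$ whenever $b(X_1)=1$.
- If $W\ne V_1$, then $b(W)=\kappa\oplus\zeta(Z)$ for a fresh fair bit $\kappa$, and $b(V_1)=\theta\oplus\kappa$ whenever $b(X_1)=1$.

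The c-factor does not depend on $\theta$. Let $\chi$ be the sum modulo 2 of $\zeta(Z)$ and the bits of the variables in $\{V_1,W\}$. Where $b(X_1)=1$, the kernel $Q_1^\theta$ equals a constant $2c$ if $\chi=\theta$, and 0 otherwise. There, (7) becomes
$$\widetilde Q_1\widetilde Q_2=c\,Q_2^{\chi}.$$

Sum out the non-treatments of $\mathbf C_2$ from $V_2$ onward; none lies in $\mathbf W_1$. The earlier ones are unaffected, so their marginal kernel $R$ is fixed by the c-factor. We obtain $\widetilde Q_1R=cR$. If $R>0$, then $\widetilde Q_1=c$ and so $\widetilde Q_2=Q_2^\chi$. If $R=0$, then $\widetilde Q_2$ and $Q_2^\chi$ both vanish.

Finally, freeze $b(X_1)=1$ and the other appended bits at 0 in the mechanisms behind $\widetilde Q_2$. This gives a law on the original supports, with the same c-factor and with kernel $Q_2^{\zeta(z)}$. This contradicts the choice of $Q_2^0,Q_2^1$ and $\zeta$. $\blacksquare$

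## 6 Conclusion

We have extended linear programs for tight bounds from one intervened c-component to any number of them, provided that the reliance graph is acyclic. For every other query, the degree is at most the size of the largest strongly connected class. In the two settings of Theorem 2, no weaker graphical condition makes the identified set a polytope for all inputs.

The converse has limits. It allows supports of any finite size, so binary models may admit further cases. It concerns the identified set itself, and does not exclude linear programs that describe only its convex hull, although Example 3 shows that these cannot always be built in polynomial time unless P = NP. A converse covering arbitrary components and arbitrary targets together remains open, as does the least attainable degree when the reliance graph has cycles.
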